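# Distributed Learning without Localization: A Short Proof of the Guarantees for Gradient Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Several data owners can train a model privately by adding Gaussian noise to their aggregated gradients inside a secure computation. Jayaraman, Wang, Evans and Gu (2018) give a privacy guarantee for this method, together with bounds on its empirical and true excess risk. The difficult part is the true risk bound, which has rate $1/n$ with high probability. They derive it from a localized Rademacher bound for generalized linear losses. For general losses, that rate was obtained in 2026 from a new concentration inequality for dependent sums. We give a self-contained proof that needs neither result. We subtract from the loss its tangent at the population optimum, which makes it nonnegative, and then apply a short exchange argument of Dwork and Feldman. The proof has explicit constants, saves a logarithmic factor, and allows the parties to have different sizes and distributions. The printed statements need some corrections, which we justify by counterexamples.

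## 1 Introduction

Organizations that hold sensitive records often want a joint model without pooling their data. Secure multi-party computation hides the records during training, and differential privacy limits what the trained model reveals. Jayaraman et al. [8] combine the two by adding noise once, after aggregation, inside the secure computation.

We take their main theorem to be the guarantee for gradient perturbation: the true risk bound [8, Theorem 3.7], together with the privacy and empirical risk bounds that lead to it [8, Theorems 3.4 and 3.6]. Suppose that $n$ records are split evenly, the loss is $G$-Lipschitz and $L$-smooth, and the objective is $\lambda$-strongly convex. The theorem bounds the true excess risk, with probability $1-\gamma$, by a privacy cost plus

$$O\left(\frac{G^2\log(1/\gamma)}{\lambda n}\right). \tag{1}$$

The difficulty lies in (1). Jayaraman et al. take it from Sridharan et al. [13], whose proof uses peeling and localized Rademacher complexities. That result covers only generalized linear losses, while the theorem is stated for general ones. Shalev-Shwartz et al. [12] treat general losses by stability, but obtain $1/\gamma$ in place of $\log(1/\gamma)$. Using smoothness recovers the logarithm at the cost of a factor $L/\lambda$. Klochkov and Zhivotovskiy [9] come within a factor $\log n$ of (1).

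Nguyen-Cung and Nguyen [11] recently removed this last factor for the empirical minimizer. Their concentration theorem is proved through Hoeffding decompositions, a weak-type $(1,1)$ estimate and Marcinkiewicz interpolation. Its earlier scalar version [10] counts fixed points of a random map on the cube and then transfers the estimate to product spaces.

In this paper, we obtain (1) by joining two elementary ideas. Dwork and Feldman [7, Lemma 6.4] compare the moments of test error and training error by exchanging a few records with a fresh sample. Their argument needs a nonnegative loss, and it gives a fast rate only if the training error is small. Subtracting the tangent at the population optimum provides both properties at once. The resulting remainder, a Bregman divergence, was used with covering arguments by Carmon et al. [4]. Our contribution is the observation that the two ideas together give (1) directly.

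### 1.1 Contributions

**A Short Proof of the True Risk Bound.** We prove the statistical term in about one page (Appendix A.2), using convexity, exchangeability and the expansion of a power. No concentration or generalization theorem is invoked.

**Complete Guarantees with Explicit Constants.** We also prove privacy and the empirical risk bound from first principles, at the noise level of [8] (Theorems 3.2 and 3.3). These two arguments use standard ideas.

**Corrections to the Statements.** The privacy claim in [8] fails for very large $\epsilon$. We prove it for exactly those $(\epsilon,\delta)$ for which it is true. For unequal parties, $n$ in (1) must be replaced, and we use the quantity that appears in the proof in [8]. Section 4 lists all the differences.

## 2 Background on Privacy and Convexity

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$, and $x_+=\max(x,0)$. Logarithms are natural.

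### 2.1 Differential Privacy

Two data sets are *adjacent* if one is obtained from the other by replacing a single record.

**Definition 2.1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

As in [8], we treat the secure computation as ideal, so it reveals only the noisy aggregates.

### 2.2 Strong Convexity and Smoothness

A differentiable function $F$ is $\lambda$-strongly convex and $H$-smooth if, for all $\theta$ and $u$,

$$\frac\lambda2\|u\|^2\le F(\theta+u)-F(\theta)-\langle\nabla F(\theta),u\rangle\le\frac H2\|u\|^2. \tag{2}$$

Let $\theta^*$ be its minimizer. Applying the left inequality in both directions between $\theta$ and $\theta^*$ and adding gives $\lambda\|\theta-\theta^*\|^2\le\langle\nabla F(\theta),\theta-\theta^*\rangle$. Hence

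$$\lambda\|\theta-\theta^*\|\le\|\nabla F(\theta)\|. \tag{3}$$

## 3 Guarantees for Multi-Party Learning

There are $m$ parties, holding $n_1,\dots,n_m$ records. Put $n=\sum_j n_j$, $n_{(1)}=\min_j n_j$ and

$$M=mn_{(1)}.$$

List all the records as $D=(z_1,\dots,z_n)$, and give weight $w_i=1/(mn_j)$ to a record $z_i$ of party $j$. Then $\sum_i w_i=1$ and $w_i\le1/M$. The objective of [8] is

$$J_D(\theta)=\sum_i w_i f(\theta,z_i),\qquad f(\theta,z)=\ell(\theta,z)+\lambda N(\theta),\qquad\theta\in\mathbb R^d.$$

We write $\theta_D^*$ for its minimizer.

We assume that $\ell(\cdot,z)$ is differentiable and $G$-Lipschitz, and that $f(\cdot,z)$ is $\lambda$-strongly convex and $H$-smooth with $H\le2L-\lambda$. In particular, $\lambda\le L$. This covers $H=L$, which is the hypothesis used in [8, Appendix A.4]. It also covers an $L$-smooth convex loss with $N(\theta)=\|\theta\|^2/2$, provided $\lambda\le L/2$.

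For statements about true risk, the records are independent, though not necessarily identically distributed, and their losses are integrable. We write $\widetilde J=\mathbb E_D J_D$, with minimizer $\widetilde\theta$. Since $\ell$ is Lipschitz, $\nabla\widetilde J=\mathbb E_D\nabla J_D$.

The following sensitivity bounds are standard [2, 5].

**Lemma 3.1.** *For adjacent $D,D'$ and every $\theta$,*

$$\|\nabla J_D(\theta)-\nabla J_{D'}(\theta)\|\le\frac{2G}M,\qquad\|\theta_D^*-\theta_{D'}^*\|\le\frac{2G}{\lambda M}.$$

*Moreover, $\|\nabla f(\theta_D^*,z)\|\le2G$ and $\|\nabla f(\widetilde\theta,z)\|\le2G$ for every $z$.*

*Proof.* The regularizer cancels in $\nabla f(\theta,z)-\nabla f(\theta,z')$, so this difference has norm at most $2G$. This gives the first bound. The second follows from the first and (3), with $F=J_D$ and $\theta=\theta_{D'}^*$. Averaging over $z'$ shows that $\nabla f(\theta,z)$ is within $2G$ of both $\nabla J_D(\theta)$ and $\nabla\widetilde J(\theta)$. These vanish at $\theta_D^*$ and $\widetilde\theta$ respectively. $\square$

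### 3.1 Output Perturbation

The lemma already yields the other privacy result of Jayaraman et al. [8, Theorem 3.1], by the argument of Chaudhuri et al. [5]. We include it for completeness. As in the original proof, the Laplace density is taken with respect to the Euclidean norm.

**Theorem 3.1.** *Let $\eta$ have density proportional to $e^{-\|\eta\|/b}$, where $b=2G/(M\lambda\epsilon)$. Then the average of the parties' local minimizers, plus $\eta$, is $(\epsilon,0)$-differentially private.*

*Proof.* By Lemma 3.1 applied to party $j$ alone, replacing one of its records moves its minimizer by at most $2G/(\lambda n_j)$. The average therefore moves by at most $b\epsilon$. By the triangle inequality, the output density changes by a factor of at most $e^\epsilon$. $\square$

The two risk bounds given for this method [8, Theorems 3.2 and 3.3] are false as stated (Appendix B.2). The main theorem does not depend on them.

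### 3.2 Gradient Perturbation

Let $\epsilon>0$ and $0<\delta<1$. From a fixed starting point $\theta_0$, the parties perform $T$ steps

$$\theta_{t+1}=\theta_t-\frac1L\big(\nabla J_D(\theta_t)+\sigma\xi_t\big),\qquad\sigma^2=\frac{8G^2T\log(1/\delta)}{M^2\epsilon^2}, \tag{4}$$

where the $\xi_t\sim\mathcal N(0,I_d)$ are independent.

**Theorem 3.2** (Privacy). *Let $\mu=\epsilon/\sqrt{2\log(1/\delta)}$, and let $\delta^*=\mathbb E(1-e^{\epsilon-Z})_+$ for $Z\sim\mathcal N(\mu^2/2,\mu^2)$. The sequence $(\theta_1,\dots,\theta_T)$ is $(\epsilon,\delta)$-differentially private whenever $\delta^*\le\delta$. This holds in particular if $\epsilon\le2\log2$ and $\delta\le1/2$.*

The condition $\delta^*\le\delta$ is also necessary (Appendix B.1). It is the Gaussian condition of Balle and Wang [1], and its validity under composition is known from Dong et al. [6]. The direct calculation below replaces the three lemmas of Bun and Steinke [3] used in [8].

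*Proof.* Fix adjacent $D,D'$. The iterates are functions of the messages $y_t=\nabla J_D(\theta_t)/\sigma+\xi_t$. Given the earlier messages, $y_t$ is Gaussian with identity covariance. By Lemma 3.1, its means under $D$ and $D'$ are at distance at most $2G/(M\sigma)=\mu/\sqrt T$.

Append to each message one more Gaussian coordinate of variance one. Choose its conditional means under $D$ and $D'$ so that the full difference of means, $v_t$, has norm exactly $\mu/\sqrt T$. Let $P$ and $Q$ be the laws of the extended sequence under $D$ and $D'$. Under $P$,

$$Z:=\log\frac{dP}{dQ}=\sum_{t<T}\left(\langle v_t,\bar\xi_t\rangle+\frac{\mu^2}{2T}\right),$$

where $\bar\xi_t\sim\mathcal N(0,I_{d+1})$ is the extended noise. Given the past, each summand has law $\mathcal N(\mu^2/(2T),\mu^2/T)$, so $Z\sim\mathcal N(\mu^2/2,\mu^2)$. Hence, for every event $S$,

$$P(S)-e^\epsilon Q(S)=\mathbb E_P\big[\mathbf 1_S(1-e^{\epsilon-Z})\big]\le\delta^*.$$

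Now suppose $\epsilon\le2\log2$ and $\delta\le1/2$. Then $s=\epsilon/\mu-\mu/2$ is nonnegative and $s^2\ge2\log(1/\delta)-\epsilon$. Therefore

$$\delta^*\le P(Z>\epsilon)\le\tfrac12e^{-s^2/2}\le\tfrac12e^{\epsilon/2}\delta\le\delta.\qquad\square$$

For the risk bounds, we choose the number of steps as follows:

$$K=\frac{M^2\epsilon^2}{d\log(1/\delta)},\qquad r=1+\frac{\lambda\|\nabla N(\theta_0)\|}G,\qquad\tau=\log(e+r^2K),\qquad T=\left\lceil\frac{L\tau}\lambda\right\rceil. \tag{5}$$

Here $r=1$ when $\theta_0$ minimizes the regularizer.

**Theorem 3.3** (Empirical risk). *With the choice (5), every data set $D$ satisfies*

$$\mathbb E_\xi[J_D(\theta_T)]-J_D(\theta_D^*)\le17\,\frac{G^2Ld\,\tau\log(1/\delta)}{m^2n_{(1)}^2\lambda^2\epsilon^2}.$$

The proof, in Appendix A.1, tracks the distance from $\theta_t$ to $\theta_D^*$. Because it bounds a distance, the statistical analysis only has to treat the single point $\theta_D^*$.

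**Theorem 3.4** (True risk). *With the choice (5) and any $0<\gamma<1$, with probability at least $1-\gamma$ over $D$,*

$$\mathbb E_\xi[\widetilde J(\theta_T)]-\min_\theta\widetilde J(\theta)\le34\,\frac{G^2Ld\,\tau\log(1/\delta)}{m^2n_{(1)}^2\lambda^2\epsilon^2}+55\,\frac{G^2\lceil\log(1/\gamma)\rceil}{\lambda mn_{(1)}}.$$

The proof is in Appendix A.2.

## 4 Comparison with Previous Results

**Statements.** Apart from the privacy condition and the reading of $L$ given above, our statements differ from the printed ones in three ways. Appendix B.1 shows that the unrestricted printed version fails in each case.

- We have $\tau$ where [8] has $\log^2M$. The starting point is not specified in [8], so take $r=1$. For $M\ge2$, $\epsilon\le2\log2$ and $\delta\le1/2$, we have $K\le3M^2$ and hence $\tau\le4\log M$. This saves a logarithm. More generally, the printed form follows whenever $\log(e+K)=O(\log^2M)$. The factor $L/\lambda$ in $T$ is hidden by the asymptotic notation of [8, Appendix A.4].
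- The last denominator contains $mn_{(1)}$, as in the proof in [8, Appendix A.5]. The printed statement has $n$, which is the same number when the parties have equal size.
- We have $\lceil\log(1/\gamma)\rceil$, which is at most $2\log(1/\gamma)$ for $\gamma\le1/2$.

**Proofs.** Table 1 compares the routes to the statistical term. The results of [10, 11] also give two-sided generalization bounds, which we do not reprove. The main theorem needs only one side, and for that side the exchange argument is enough.

Table 1: High-probability bounds on the statistical term.

| Route | Losses | Factor lost against (1) | Main tools |
|---|---|---|---|
| [8], through [13] | generalized linear | none | peeling, localized Rademacher complexity |
| [9] | general | $\log n$ | multiscale moment bound, Bernstein's inequality |
| [11] | general | none | Hoeffding decomposition, weak-type bound, interpolation |
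| This paper | general | none | tangent subtraction, exchange of records |

## 5 Conclusions

The guarantees for distributed gradient perturbation follow from three direct calculations. The privacy loss is Gaussian after padding, the gradient step is a contraction, and the moments of the excess risk can be bounded by exchanging records. The last calculation gives the high-probability rate $1/n$ for general losses without empirical process theory or concentration for dependent sums.

## A Proofs of the Risk Bounds

### A.1 Proof of Theorem 3.3

*Proof.* Put $q=1-\lambda/L$. The map $\theta\mapsto\theta-\nabla J_D(\theta)/L$ is $q$-Lipschitz, because its Jacobian is symmetric with eigenvalues in $[1-H/L,\,1-\lambda/L]\subseteq[-q,q]$. If $J_D$ is not twice differentiable, apply this to its mollifications, which also satisfy (2), and pass to the limit.

The map fixes $\theta_D^*$, and $\xi_t$ is centered and independent of $\theta_t$. Thus $a_t=\mathbb E_\xi\|\theta_t-\theta_D^*\|^2$ satisfies

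$$a_{t+1}\le q^2a_t+\frac{d\sigma^2}{L^2}\le qa_t+\frac{d\sigma^2}{L^2}.$$

By (3), $a_0\le r^2G^2/\lambda^2$. Also $q^T\le e^{-\tau}\le1/(r^2K)$, $d\sigma^2=8G^2T/K$ and $T\le2L\tau/\lambda$. Summing the geometric series gives

$$a_T\le q^Ta_0+\frac{d\sigma^2}{L\lambda}\le\frac{G^2(1+16\tau)}{\lambda^2K}\le\frac{17G^2\tau}{\lambda^2K}. \tag{6}$$

By (2), the expected excess empirical risk is at most $Ha_T/2\le La_T$. $\square$

### A.2 Proof of Theorem 3.4

Throughout, $D'=(z_1',\dots,z_n')$ is an independent copy of $D$, and $p\ge1$ is an integer. We first give the exchange argument. It is essentially the case $\epsilon=0$ of Dwork and Feldman [7, Lemma 6.4], with weights added.

**Lemma A.1.** *Suppose $h(D,z)\ge0$, and replacing one record of $D$ changes $h(D,z)$ by at most $\beta$ for every $z$. Then*

$$\Big\|\sum_iw_ih(D,z_i')\Big\|_{L^p}\le\Big\|\sum_iw_ih(D,z_i)\Big\|_{L^p}+p\beta.$$

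*Proof.* Fix indices $i_1,\dots,i_p$, with repetitions allowed, and let $I$ be the set they form. Let $D^I$ be $D$ with $z_i$ replaced by $z_i'$ for each $i\in I$. Exchanging $z_i$ and $z_i'$ for $i\in I$ preserves the joint law of $(D,D')$. Hence

$$\mathbb E\prod_{k=1}^ph(D,z_{i_k}')=\mathbb E\prod_{k=1}^ph(D^I,z_{i_k})\le\mathbb E\prod_{k=1}^p\big(h(D,z_{i_k})+p\beta\big),$$

where the inequality uses $|I|\le p$ and $h\ge0$. Multiplying by $w_{i_1}\cdots w_{i_p}$ and summing over all indices gives

$$\mathbb E\Big(\sum_iw_ih(D,z_i')\Big)^p\le\mathbb E\Big(\sum_iw_ih(D,z_i)+p\beta\Big)^p.$$

Take $p$-th roots and use the triangle inequality. $\square$

We apply the lemma to the loss minus its tangent at $\widetilde\theta$.

**Theorem A.2.** *The excess risk $X=\widetilde J(\theta_D^*)-\widetilde J(\widetilde\theta)$ satisfies $\|X\|_{L^p}\le10\,pG^2/(\lambda M)$.*

*Proof.* Define

$$h(D,z)=f(\theta_D^*,z)-f(\widetilde\theta,z)-\big\langle\nabla f(\widetilde\theta,z),\,\theta_D^*-\widetilde\theta\big\rangle.$$

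By convexity, $h\ge0$. For adjacent data sets $A$ and $B$, convexity and Lemma 3.1 give

$$h(A,z)-h(B,z)\le\big\langle\nabla f(\theta_A^*,z)-\nabla f(\widetilde\theta,z),\,\theta_A^*-\theta_B^*\big\rangle\le4G\cdot\frac{2G}{\lambda M}.$$

So Lemma A.1 applies with $\beta=8G^2/(\lambda M)$.

On the fresh records, since $\nabla\widetilde J(\widetilde\theta)=0$,

$$\mathbb E\Big[\sum_iw_ih(D,z_i')\,\Big|\,D\Big]=X.$$

On the training records, put $g=\nabla J_D(\widetilde\theta)$ and $u=\theta_D^*-\widetilde\theta$. Strong convexity at the minimizer $\theta_D^*$ gives

$$0\le\sum_iw_ih(D,z_i)=J_D(\theta_D^*)-J_D(\widetilde\theta)-\langle g,u\rangle\le-\frac\lambda2\|u\|^2-\langle g,u\rangle\le\frac{\|g\|^2}{2\lambda}.$$

Jensen's inequality and Lemma A.1 therefore yield

$$\|X\|_{L^p}\le\frac{\big(\mathbb E\|g\|^{2p}\big)^{1/p}}{2\lambda}+\frac{8pG^2}{\lambda M}. \tag{7}$$

It remains to bound $g$, which is a centered sum of independent vectors. We use the pair count from the classical proof of Khintchine's inequality. The vectors

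$$V_i=w_i\big(\nabla\ell(\widetilde\theta,z_i)-\nabla\ell(\widetilde\theta,z_i')\big)$$

are independent and symmetric, with $\|V_i\|\le2Gw_i$ and $g=\mathbb E[\sum_iV_i\mid D]$. By Jensen's inequality,

$$\mathbb E\|g\|^{2p}\le\mathbb E\Big\|\sum_iV_i\Big\|^{2p}=\sum_{i_1,\dots,i_{2p}}\mathbb E\big[\langle V_{i_1},V_{i_2}\rangle\cdots\langle V_{i_{2p-1}},V_{i_{2p}}\rangle\big].$$

Each term is at most $\prod_k(2Gw_{i_k})$, and it vanishes if some index occurs an odd number of times. In every other term, the $2p$ positions can be split into pairs carrying equal indices. The number of pairings is $1\cdot3\cdots(2p-1)$, which is at most $p^p$ by the AM–GM inequality. The terms compatible with a given pairing contribute at most $(4G^2\sum_iw_i^2)^p\le(4G^2/M)^p$.

Thus $(\mathbb E\|g\|^{2p})^{1/p}\le4pG^2/M$, and (7) gives the claim. $\square$

*Proof of Theorem 3.4.* Apply the upper bound in (2) to $\widetilde J$ at $\theta_D^*$, with $u=\pm(\theta_T-\theta_D^*)$, and add the two inequalities:

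$$\widetilde J(\theta_T)+\widetilde J(2\theta_D^*-\theta_T)\le2\widetilde J(\theta_D^*)+H\|\theta_T-\theta_D^*\|^2.$$

The second term on the left is at least $\widetilde J(\widetilde\theta)$, and $H\le2L$. Hence

$$\mathbb E_\xi[\widetilde J(\theta_T)]-\widetilde J(\widetilde\theta)\le2La_T+2X.$$

The first term is bounded by (6) for every $D$. For the second, take $p=\lceil\log(1/\gamma)\rceil$. Theorem A.2 and Markov's inequality give

$$\mathbb P\left[X>\frac{10e\,pG^2}{\lambda M}\right]\le e^{-p}\le\gamma.$$

Since $20e<55$, the theorem follows. $\square$

## B Counterexamples to the Printed Statements

These examples explain the corrections. They are not used in the proofs.

### B.1 Gradient Perturbation

Take $\ell(\theta,z)=-\langle\theta,z\rangle$ with $\|z\|\le1$, $N(\theta)=\|\theta\|^2/2$, and $G=L=\lambda=1$. Then $\theta_D^*=\sum_iw_iz_i$ and $\theta_{t+1}=\theta_D^*-\sigma\xi_t$. If the records have mean zero, the true excess risk, averaged over the noise, is at least $\|\theta_D^*\|^2/2$.

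**Privacy range.** Let $d=T=1$, and change a record of the smallest party from $1$ to $-1$. No padding is needed in the proof of Theorem 3.2, and the event $S=\{Z>\epsilon\}$ gives $P(S)-e^\epsilon Q(S)=\delta^*$. So [8, Theorem 3.4] fails whenever $\delta^*>\delta$. This does occur, since $\delta^*\to1$ as $\epsilon\to\infty$ with $\delta$ fixed.

**Logarithmic factor.** The expected excess empirical risk is exactly $d\sigma^2/2=4T/K$. With $T$ of order $\log K$, the printed bound $C_1\log^2M/K$ therefore requires $\log K=O(\log^2M)$.

**Unequal parties.** Let $d=1$, $m=2$, $n_1=k$ and $n_2=k^2$, and let the records be uniform signs. Then $2\sqrt k\,\theta_D^*$ converges in law to $\mathcal N(0,1)$. So for some $c>0$ and all large $k$, the true excess risk exceeds $c/k$ with probability greater than $1/2$. The printed bound, with $n=k+k^2$ and $\gamma=1/2$, is $O(\log^2k/k^2)$.

**Confidence level.** Let $m=1$, and let the records be uniform on $\{\pm1/\sqrt3\}^3$. Then $3n\|\theta_D^*\|^2$ converges in law to $\chi_3^2$. As $n\to\infty$, the printed bound would imply $\mathbb P[\chi_3^2\le6C_2\log(1/\gamma)]\ge1-\gamma$. This fails as $\gamma\to1$, because the left side is $O((1-\gamma)^{3/2})$.

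**Smoothness.** Some relation between $L$ and the full objective is needed. The linear loss is $L$-smooth for every $L>0$. If we keep $\lambda=1$ and let $L\to0$, the printed empirical bound tends to zero. The last noise term alone, however, contributes $d\sigma^2/(2L^2)$ to the excess risk.

### B.2 Output Perturbation

In the example with unequal parties, the average of the local minimizers equals $\theta_D^*$. The same example therefore contradicts [8, Theorem 3.3], whose bound is $O(1/k^2)$.

For [8, Theorem 3.2], take $\ell(\theta,z)=\log(1+e^{-\theta z})$, $N(\theta)=\theta^2/2$ and $\lambda=1$. One party holds $k$ copies of $0$, and the other holds $k$ copies of $1$. Their local minimizers are $0$ and the number $a>0$ with $a=1/(1+e^a)$. The joint objective does not depend on $k$, and

$$J_D'(a/2)=\frac12\left(\frac1{1+e^a}-\frac1{1+e^{a/2}}\right)\ne0.$$

As $k\to\infty$ the noise vanishes, so the excess empirical risk tends to a positive constant. The claimed bound is $O(1/k^2)$.
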